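# HOW LUCKY CAN A RANDOM VARIABLE ORDERING BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Boolean functions need exponential OBDD size for a typical variable ordering, although some orderings allow polynomial size. We ask how frequent such lucky orderings can be. Let $L$ be the logarithm of the OBDD size of an arbitrary nonconstant Boolean function under a random ordering, and let $m$ be the median of $L$. Using couplings and information theory, we prove for large $\lambda$ that
$$\Pr(L>\lambda m)\le 2e^{-\Omega(\lambda)}\qquad\text{and}\qquad \Pr(L\le m/\lambda)\le 2^{-\frac12(\log\lambda-O(1))^2}.$$
The constants depend neither on the function nor on the number of variables. The multiplexer attains both bounds up to a constant factor in $\lambda$. It follows that no function has polynomial OBDD size for a constant fraction of the orderings and superpolynomial size for another constant fraction. For incompletely specified functions, such as sets of training examples, this zero-one law fails.

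## 1 INTRODUCTION

Ordered binary decision diagrams (OBDDs), due to Bryant [4], are a standard data structure for Boolean functions. Their size can depend exponentially on the variable ordering, and finding the best ordering is NP-hard [3]. The simplest strategy is to try random orderings and keep the best one. Its success is governed by the distribution of the OBDD size under a random ordering. This paper determines how wide that distribution can be.

**Definition 1.** Let $\pi$ be an ordering of the variables. A $\pi$-OBDD is a branching program in which every path tests each variable at most once, and in the order $\pi$. Its size is the number of its nodes, including the sinks. For a nonconstant Boolean function $f$, let $L(\pi)$ be the logarithm of the minimal size of a $\pi$-OBDD for $f$. The *median* of $f$ is the least number $m$ with $\Pr(L\le m)\ge 1/2$ for a uniformly random ordering.

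Throughout, $\log$ has base 2. One function plays a special role.

**Definition 2.** For $n=2^k$, the multiplexer, or direct storage access function, $\mathrm{DSA}_n$ has $k$ address variables and $n$ data variables. It outputs the data variable whose number is given in binary by the address.

Krause, Savický and Wegener [6] proved that, for most orderings, even approximations of the multiplexer and of the inner product function need exponential size. Their exceptional fraction of orderings is exponentially small for the inner product, but only polynomially small for the multiplexer. They also observed that an exponentially small fraction is impossible for the multiplexer: with probability at least $n^{-\log n}$ all address variables come first, and then the function itself has linear size.

This observation raises a question about all functions. *Can a function that is hard for a typical ordering be luckier than the multiplexer?* For example, can it have polynomial size for a fraction $1/n$ of the orderings, or for one third of them? The second possibility corresponds to the ambiguous functions in Wegener's classification [12, Chapter 5]. We know of neither an example nor an impossibility proof in the literature.

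The closest earlier result is due to Savický [10] and concerns parity OBDDs. If a constant fraction of the orderings gives parity OBDDs of size $s$, then every ordering gives size $s^{O(1)}$. As pointed out there, this is false for ordinary OBDDs, where almost all orderings may give polynomial size while some give exponential size. The method of bounded differences does not help either. Moving one variable can essentially square the size [2], so that method bounds the fluctuations of $\log L$ only by $O(\sqrt n)$, whereas the whole range of $\log L$ has length $O(\log n)$.

We show that the answer is no, and that the multiplexer is extremal for both tails of the distribution.

- If a fraction $\gamma$ of the orderings gives size at most $s$, then a fraction $1-\delta$ gives size at most $s^{b}$, where $b$ depends only on $\gamma$ and $\delta$ (Theorem 1 and Corollary 1).
- The probability that $L$ is a factor $\lambda$ below its median is at most $2^{-\frac12(\log\lambda-O(1))^2}$ (Theorem 2). Thus, if the median size is at least $2^{n^{\alpha}}$, at most a fraction $n^{-(\alpha^2/2-o(1))\log n}$ of the orderings gives polynomial size.
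- The multiplexer matches both tail bounds, including the constant $\frac12$ in the exponent (Theorem 3).

These results concern exact representations of total functions. Section 5 treats random restarts, approximations, and the training examples used in genetic programming. For training examples we construct an ambiguous instance.

Our couplings are built one coordinate at a time, following the method of Marton [8]. The covering step (Lemma 3) is, after complementation, a form of Frankl's exponential bound for multiply intersecting families, see [5]. Controlling a typical point by several good points is also the idea of an inequality of Talagrand [11]. The trade-off between thinning and a few exceptional variables in Section 3 resembles arguments about thresholds of monotone properties [9]. Here, however, there is no monotonicity: the number of subfunctions can go up or down when further variables are fixed. We have not optimized the absolute constants.

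## 2 THE UPPER TAIL

Informally, good orderings cannot be frequent unless almost all orderings are nearly as good.

**Theorem 1.** *Let $f$ be nonconstant and $\Pr(L\le c)\ge\gamma>0$. For every integer $M\ge2$,*
$$\Pr\big(L>(2M+1)c+2M\ln(2/\gamma)\big)\le e^{-\gamma M/7}.$$
*In particular, $\Pr(L>\lambda m)\le 2e^{-\lambda/70}$ for all $\lambda\ge1$.*

Variables on which $f$ does not depend have no effect on the distribution of $L$. So we assume that $f$ depends on all its variables, and we identify them with $[n]=\{1,\dots,n\}$.

For $S\subseteq[n]$, let $w(S)$ be the logarithm of the number of different subfunctions obtained by assigning constants to the variables in $S$. For a sequence $\sigma$ of distinct variables, let $W(\sigma)$ be the maximum of $w$ over the prefixes of $\sigma$. Let $\pi|A$ be the subsequence of $\pi$ formed by the variables in $A$. In $W(\pi|A)$, the variables outside $A$ are left free.

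Assignments to a prefix that yield different subfunctions lead to different nodes. Conversely, one node for each prefix and each subfunction suffices. Hence $W\le L\le W+\log(n+1)$. Every OBDD for $f$ has at least $n+2$ nodes. So, whenever $\Pr(L\le c)>0$, we have
$$c\ge1\qquad\text{and}\qquad W(\pi)\le L(\pi)\le W(\pi)+c\quad\text{for all }\pi. \tag{1}$$

Let $\mu_M$ be the distribution of a subset of $[n]$ that contains each element independently with probability $1/M$. The key lemma says that the cost of any fixed ordering is visible in a random subsequence.

**Lemma 1.** *Fix $\pi$ and an integer $M\ge 2$, and let $\Delta(\pi,A)=W(\pi)/(2M)-W(\pi|A)$. If $A$ has distribution $\mu_M$, then $\Pr(\Delta(\pi,A)\ge y)\le e^{-y}$ for all $y\ge0$.*

We first derive Theorem 1 from this lemma. Let $\mathrm{KL}(P\|Q)$ denote relative entropy, with natural logarithms. We use the chain rule, convexity, and the data processing inequality. If $Q$ is a product distribution, then $\mathrm{KL}(P\|Q)$ is at least the sum of the relative entropies of the marginals on disjoint sets of coordinates (superadditivity).

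Put $\varphi(z)=z\ln z-z+1\ge0$, so that $\mathrm{KL}(P\|Q)=\int\varphi(dP/dQ)\,dQ$. The relative entropy of two Bernoulli distributions satisfies
$$\mathrm{kl}(q,q')\ge q'\varphi(q/q')\qquad\text{and}\qquad \mathrm{kl}(q,q')\ge q\ln(1/q')-1. \tag{2}$$
For a vector $t$ of $n$ distinct real numbers, $\pi_t$ lists the variables $i$ by increasing $t_i$. Ties will always have probability zero.

*Proof of Theorem 1.* Let $B$ be the set of all $t\in[0,1]^n$ with $L(\pi_t)>(2M+1)c+2M\ln(2/\gamma)$. Suppose that $B$ has volume $\delta>0$. Choose $A$ from $\mu_M$, independently of $t$. Let $P$ and $Q$ be the distributions of $(A,(t_i)_{i\in A})$ when $t$ is uniform on $B$ and on $[0,1]^n$, respectively.

The uniform distribution on $B$ has relative entropy $\ln(1/\delta)$ with respect to that on $[0,1]^n$. Each class of a uniformly random $M$-colouring of $[n]$ has distribution $\mu_M$. Superadditivity therefore gives
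$$M\cdot \mathrm{KL}(P\|Q)\le\ln(1/\delta).$$

Consider the event $W(\pi_t|A)\le c$. By (1), every $t\in B$ satisfies $W(\pi_t)/(2M)>c+\ln(2/\gamma)$. By Lemma 1, the event thus has probability at most $\gamma/2$ under $P$. Under $Q$ its probability is at least $\gamma$, because $\pi_t|A$ followed by $\pi_t|([n]\setminus A)$ is a uniformly random ordering. Data processing and (2) yield $\mathrm{KL}(P\|Q)\ge\gamma\varphi(1/2)>\gamma/7$. This proves the first statement.

Now take $c=m$ and $\gamma=1/2$. Since $m\ge\log3>\ln4$, we obtain $\Pr(L>5Mm)\le e^{-M/14}$. For $\lambda\ge10$, the second statement follows with $M=\lfloor\lambda/5\rfloor$. For $\lambda<10$ it is trivial. □

The proof of Lemma 1 rests on two further lemmas. The first collects elementary facts about subfunctions.

**Lemma 2.** *For all $S,T,D\subseteq[n]$:*

i) $w(S)\le|S|$;

ii) $w(S\cup T)\le w(S)+w(T)$;

iii) $w(S\setminus D)\le2^{|D|}w(S)$.

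*Proof.* Part i) is clear.

For ii), note that $S$ and $T$ may overlap. Choose one representative assignment to $S$ for each subfunction, and do the same for $T$. Given an assignment to $S\cup T$, replace its $S$-part by the corresponding representative. Then replace the $T$-part of the result by its representative. Neither step changes the subfunction on the variables outside $S\cup T$. The final assignment is determined by the two representatives, so there are at most $2^{w(S)+w(T)}$ possibilities.

For iii), the subfunction for an assignment to $S\setminus D$ is determined by the list of the subfunctions for its at most $2^{|D|}$ extensions to $S$. □

**Lemma 3.** *If a family $\mathcal F$ of subsets of $[n]$ satisfies $\mu_M(\mathcal F)=e^{-z}$, then some $2M$ members of $\mathcal F$, not necessarily distinct, cover all but at most $2Mz$ elements of $[n]$.*

*Proof.* Let $\nu$ be $\mu_M$ conditioned on $\mathcal F$. For $A$ drawn from $\nu$, let $q_i$ be the conditional probability of $i\in A$ given $A\cap[i-1]$. The chain rule gives $\sum_i\mathrm E[\mathrm{kl}(q_i,1/M)]=z$.

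We generate sets $A_1,\dots,A_{2M}$ simultaneously, one element at a time. At step $i$, let $q_i^{(j)}$ be the value of $q_i$ determined by $A_j\cap[i-1]$. Lay arcs of lengths $q_i^{(1)},\dots,q_i^{(2M)}$ end to end around a circle of circumference 1. Choose a fresh uniform point on the circle, and put $i$ into $A_j$ if the point lies in the $j$-th arc. Then each $A_j$ has distribution $\nu$.

Since $\varphi(x)+x\ge1-1/e$, we have $1-2x\le2\varphi(x)$ for all $x\ge0$. So the conditional probability that $i$ remains uncovered is
$$\max\Big\{0,\ \frac1{2M}\sum_j\big(1-2Mq_i^{(j)}\big)\Big\}\le\sum_j\frac1M\varphi\big(Mq_i^{(j)}\big)\le\sum_j\mathrm{kl}\big(q_i^{(j)},1/M\big).$$
The expected number of uncovered elements is therefore at most $2Mz$. □

*Proof of Lemma 1.* Let $\mathcal F=\{A:\Delta(\pi,A)\ge y\}$. We may assume that $\mu_M(\mathcal F)=e^{-z}>0$. Take $A_1,\dots,A_{2M}$ from Lemma 3. Every prefix of $\pi$ is the union of prefixes of the sequences $\pi|A_j$ and at most $2Mz$ further variables. By Lemma 2,
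$$W(\pi)\le\sum_jW(\pi|A_j)+2Mz\le W(\pi)-2My+2Mz.$$
Hence $z\ge y$. □

Taking $M=\lceil7\gamma^{-1}\ln(2/\delta)\rceil$ in Theorem 1 and using $c\ge1$, we obtain the zero-one law.

**Corollary 1.** *Let $0<\gamma,\delta<1$. If at least a fraction $\gamma$ of the orderings gives OBDD size at most $s$, then at least a fraction $1-\delta$ gives size at most $s^b$, where $b=O(\gamma^{-1}\log(2/\gamma)\log(2/\delta))$. In particular, no sequence of functions has size $n^{O(1)}$ for a constant fraction of the orderings and size $n^{\omega(1)}$ for another constant fraction.*

Theorem 1 also gives a crude bound on the lower tail, which we need in the next section:
$$\Pr(L\le xm)\le5\sqrt x\qquad\text{for all }x>0. \tag{3}$$
To see this, put $c=xm$ and suppose that $\gamma=\Pr(L\le c)>0$. Let $M=\lceil5/\gamma\rceil\le6/\gamma$. Since $e^{-5/7}<1/2$, $\ln(2/\gamma)\le1/\gamma$ and $c\ge1$, Theorem 1 yields
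$$m\le(2M+1)c+2M\ln(2/\gamma)\le25c/\gamma^2.$$

## 3 THE LOWER TAIL

The bound (3) still allows a function of exponential median size to have a polynomial fraction of good orderings. The next theorem excludes this.

**Theorem 2.** *There is an absolute constant $C$ such that, for every nonconstant $f$ and every $\lambda\ge2^C$,*
$$\Pr(L\le m/\lambda)\le2^{-\frac12(\log\lambda-C)^2}.$$
*One can take $C=125$.*

The idea is to embed the first $2^{-j}$ fraction of a good ordering as a subsequence of a uniformly random ordering. By Lemma 1, passing from the subsequence to the whole ordering costs a factor of about $2^j$. For the embedding to work, we have to delete a number $d_j$ of variables whose positions are too predictable. By Lemma 2, each deletion costs a factor of 2. So $d_j$ must be about $\log\lambda-j$ or more, for every $j$. On the other hand, a single entropy budget pays for the deletions at all scales $j$ together.

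**Lemma 4.** *Let $\Pr(L\le c)=2^{-\kappa}>0$. There are nonnegative integer random variables $d_3,d_4,\dots$ with the following properties.*

i) $\sum_{j\ge3}\mathrm E[d_j]\le\kappa$.

ii) *For each $j\ge3$, the variable $d_j$ can be coupled with a uniformly random ordering $\pi$ and a real random variable $\Delta$ such that*
$$L(\pi)\le2^{j+1}\big(2^{d_j}c+\Delta\big)+c\qquad\text{and}\qquad\Pr(\Delta\ge y)\le\frac{4\kappa+1}y\quad\text{for all }y>0.$$

We postpone the proof of the lemma and first apply it.

*Proof of Theorem 2.* Let $c=m/\lambda$, and assume that $\Pr(L\le c)=2^{-\kappa}>0$. Put $\ell=\lfloor\log\lambda\rfloor$ and $h=\ell-3$. For an integer $1\le a\le h$, apply Lemma 4 ii) with $j=\ell-a$.

Let $1\le i\le a$. If $d_j\le a-i$ and $\Delta\le2^{a/2}$, then both $2^{d_j}$ and $\Delta$ are at most $2^{a-i/2}$. Since $c\ge1$, it follows that
$$L(\pi)\le5\cdot2^{j+a-i/2}c\le5\cdot2^{-i/2}m.$$
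We now use (3), together with the fact that a probability is at most its square root, and obtain
$$\Pr(d_j\le a-i)\le5\sqrt5\cdot2^{-i/4}+\sqrt{4\kappa+1}\cdot2^{-a/4}.$$
Since $5\sqrt5\sum_{i\ge1}2^{-i/4}<60$,
$$\mathrm E[d_j]\ge a-\sum_{i=1}^a\Pr(d_j\le a-i)\ge a-60-\sqrt{4\kappa+1}\cdot a\,2^{-a/4}.$$
Sum over $a$. By Lemma 4 i) and $\sum_{a\ge1}a2^{-a/4}<34$,
$$\kappa\ge h^2/2-60h-34(2\sqrt\kappa+1).$$
Hence
$$(h-60)^2\le2\kappa+136\sqrt\kappa+3668\le(\sqrt{2\kappa}+61)^2.$$
We conclude that $\log\lambda<h+4\le\sqrt{2\kappa}+125$. □

*Proof of Lemma 4.* Let $u$ be uniformly distributed on $\{u\in[0,1]^n:L(\pi_u)\le c\}$. Let $\rho_i$ be the conditional density of $u_i$ given $u_1,\dots,u_{i-1}$. This is a random function on $[0,1]$. By the chain rule,
$$\sum_i\mathrm E\int_0^1\varphi(\rho_i(x))\,dx=\kappa\ln2. \tag{4}$$
Define $D_j=\{i:\rho_i(u_i)>2^j\}$ and $d_j=|D_j|$.

For i), let $J(z)$ be the number of integers $j\ge3$ with $2^j<z$. If $J(z)>0$, then $J(z)\le\log z-2$. Hence $zJ(z)\ln2\le\varphi(z)$ for all $z\ge0$. By (4),
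$$\sum_{j\ge3}\mathrm E[d_j]=\sum_i\mathrm E\int_0^1\rho_i(x)J(\rho_i(x))\,dx\le\kappa.$$

For ii), fix $j\ge 3$ and put $M=2^j$. For $x\in[0,1/M]$, let $\sigma_i(x)=\rho_i(x)$ if $\rho_i(x)\le M$, and $\sigma_i(x)=0$ otherwise. We construct $t\in[0,1/M]^n$ and $A\subseteq[n]$ in steps $i=1,\dots,n$. In step $i$ we draw $u_i$ from the density $\rho_i$ and proceed as follows.

- If $u_i\le1/M$ and $i\notin D_j$, we put $i$ into $A$ and set $t_i=u_i$.
- Otherwise, $i\notin A$, and we draw $t_i$, with fresh randomness, from the density on $[0,1/M]$ proportional to $M-\sigma_i$.

Condition on all earlier steps. The second case has probability $1-\int_0^{1/M}\sigma_i=\int_0^{1/M}(M-\sigma_i)$. So the joint density of $t_i$ and the indicator of $i\in A$ is
$$\sigma_i(x)\ \text{ for } i\in A,\qquad M-\sigma_i(x)\ \text{ for } i\notin A. \tag{5}$$
The two terms add up to $M$. Therefore $t$ is exactly uniform on $[0,1/M]^n$, and $\pi=\pi_t$ is a uniformly random ordering.

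Every prefix of $\pi|A$ has the form $\{i:u_i\le\tau\}\setminus D_j$ with $\tau\le1/M$. By Lemma 2 iii),
$$W(\pi|A)\le2^{d_j}W(\pi_u)\le2^{d_j}c.$$
Let $\Delta=\Delta(\pi,A)$ as in Lemma 1. Then $W(\pi)=2M(W(\pi|A)+\Delta)$, and (1) gives the claimed bound on $L(\pi)$.

It remains to bound the tail of $\Delta$. Let $P$ be the distribution of $(t,A)$. Let $Q$ be the distribution in which $t$ is uniform on $[0,1/M]^n$ and $A$ is drawn independently from $\mu_M$. Under $Q$ the coordinates are independent, and the densities corresponding to (5) are $1$ and $M-1$. The chain rule and convexity give
$$\mathrm{KL}(P\|Q)\le\sum_i\mathrm E\int_0^{1/M}\Big(\varphi(\sigma_i)+(M-1)\,\varphi\Big(\frac{M-\sigma_i}{M-1}\Big)\Big)dx.$$

We have $\varphi(z)\le(z-1)^2$ for all $z\ge0$. Since $\varphi''(z)=1/z$, we also have $\varphi(z)\ge(z-1)^2/(2M)$ for $0\le z\le M$. So the second term of the integrand is at most
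$$\frac{(\sigma_i-1)^2}{M-1}\le\frac{2M}{M-1}\,\varphi(\sigma_i)\le3\varphi(\sigma_i).$$
Moreover, $\varphi(\sigma_i)\le\varphi(\rho_i)$, because $\varphi(0)=1\le\varphi(z)$ for $z>M\ge8$. By (4), $\mathrm{KL}(P\|Q)\le4\kappa$.

Lemma 1 shows that $Q(\Delta\ge y)\le e^{-y}$. Data processing and (2) now give $y\cdot P(\Delta\ge y)-1\le4\kappa$. □

Theorems 1 and 2 together show that $\log L$, the double logarithm of the OBDD size, has variance bounded by an absolute constant.

## 4 THE MULTIPLEXER

In this section we show that one function makes both tail bounds tight, up to a constant factor in $\lambda$.

**Theorem 3.** *Let $n=2^k$ be large enough. The median of $\mathrm{DSA}_n$ satisfies $n/(4k)\le m\le33n/k$. Moreover,*

i) $\Pr(L>\lambda m)\ge2^{-68\lambda}$ *for* $1\le\lambda\le k/68$;

ii) $\Pr(L\le m/\lambda)\ge2^{-\frac12(\log\lambda+11)^2}$ *for* $1\le\lambda\le n/(40k^2)$.

We generate the ordering from independent uniform times in $[0,1]$. Let $\tau_1<\dots<\tau_k$ be the times of the address variables, let $\tau_{k+1}=1$, and put
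$$Z=\max_{0\le\alpha\le k}2^{-\alpha}\tau_{\alpha+1}.$$

**Lemma 5.** *For any fixed times of the address variables, $L\le2nZ+4k$ with probability at least $15/16$.*

*Proof.* The assignments to the first $\alpha$ address variables partition the data variables into $2^\alpha$ blocks of size $n2^{-\alpha}$. Consider a prefix with exactly $\alpha$ address variables. Its subfunction is determined by the values of these address variables and of those variables of the selected block that lie in the prefix. The latter have times below $\tau_{\alpha+1}$.

For a given block, the number $r$ of variables with times below $\tau_{\alpha+1}$ is binomially distributed with mean at most $nZ$. So $\mathrm E[2^r]\le e^{nZ}$, and $\Pr(r\ge2nZ+k+5)\le2^{-k-5}$. There are fewer than $2^{k+1}$ blocks over all $\alpha$. Hence $W\le2nZ+2k+5$ with probability at least $15/16$. Finally, $L\le W+\log(n+k+1)$. □

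*Proof of Theorem 3.* If the first $r$ variables are data variables, then $L\ge r$. So, for integers $0\le r\le n/2$,
$$\Pr(L\ge r)\ge\prod_{i=1}^k\Big(1-\frac r{n+i}\Big)\ge(1-r/n)^k\ge4^{-rk/n}. \tag{6}$$
For $r=\lceil n/(4k)\rceil$ this exceeds $1/2$, so $m\ge n/(4k)$.

Next, $\mathrm E[Z]\le\sum_\alpha2^{-\alpha}(\alpha+1)/(k+1)\le4/k$. Thus $Z\le16/k$ with probability at least $3/4$, and Lemma 5 gives $m\le32n/k+4k\le33n/k$. Part i) follows from (6) with $r=\lfloor\lambda m\rfloor+1\le34\lambda n/k$.

For ii), put $\ell=\lceil\log\lambda\rceil+5$, so that $\ell+1\le k$. We use the standard representation of order statistics by exponential spacings. For $0\le\alpha<k$,
$$\tau_{\alpha+1}\le-\ln(1-\tau_{\alpha+1})=g_0+\dots+g_\alpha,$$
where the $g_\alpha$ are independent and $g_\alpha$ is exponentially distributed with rate $k-\alpha$.

Let $\mathcal E$ be the event that $g_\alpha\le2^{\alpha-\ell}/k$ for all $\alpha<k$. On $\mathcal E$ we have $Z\le\max\{2^{1-\ell}/k,\,1/n\}$. By Lemma 5, with probability at least $\frac{15}{16}\Pr(\mathcal E)$,
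$$L\le\frac n{8k\lambda}+2+4k\le\frac n{4k\lambda}\le\frac m\lambda. \tag{7}$$

We have $\Pr(\mathcal E)=\prod_{\alpha<k}(1-e^{-x_\alpha})$, where $x_\alpha=(1-\alpha/k)2^{\alpha-\ell}$. For $\alpha\le\ell$ we use $1-e^{-x_\alpha}\ge x_\alpha/2$ and
$$\prod_{\alpha\le\ell}(1-\alpha/k)\ge\frac{(\ell+1)!}{(\ell+1)^{\ell+1}}\ge e^{-\ell-1}.$$
These factors therefore contribute at least $2^{-(\ell+1)(\ell+2)/2}e^{-\ell-1}$.

For $\ell<\alpha<k$ we use $1-e^{-x}\ge x/(1+x)\ge e^{-1/x}$ and $1-\alpha/k\ge1/(\alpha+1)$. These factors contribute at least
$$\exp\Big(-\sum_{i\ge1}(\ell+1+i)2^{-i}\Big)=e^{-\ell-3}.$$
Altogether, $\frac{15}{16}\Pr(\mathcal E)\ge2^{-(\ell+5)^2/2}$, and $\ell+5\le\log\lambda+11$. □

For $\lambda=n/(40k^2)$, the bound (7) gives $L\le10k$. Together with Theorem 2, this shows that, for each constant $b\ge10$, the fraction of orderings for which $\mathrm{DSA}_n$ has size at most $n^b$ is $n^{-(1/2+o(1))\log n}$.

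## 5 CONSEQUENCES FOR RESTARTS, APPROXIMATIONS AND GENETIC PROGRAMMING

Theorem 2 and a union bound limit the benefit of trying many random orderings.

**Corollary 2.** *Let $f$ be nonconstant and $0<\delta<1$. With probability at least $1-\delta$, the best of $R$ random orderings satisfies*
$$L>m\cdot2^{-\sqrt{2\log(R/\delta)}-C}.$$

For constant $\delta$ and independent trials, Theorem 3 shows that this is optimal up to a constant factor. In particular, polynomially many trials will, with high probability, not reduce a median size of $2^{n^\alpha}$ below $2^{n^{\alpha-o(1)}}$.

We turn to approximations. A function is a $p$-approximation of $f$ if it agrees with $f$ on at least a fraction $p$ of all inputs. Theorem 1 of [6] states the following for constants $0<\delta<\varepsilon$ and large $n$. For at least a fraction $1-n^{-2\varepsilon^2/\ln2}$ of the orderings $\pi$, every $(\frac12+\varepsilon+n^{-(\varepsilon-\delta)/2})$-approximation of $\mathrm{DSA}_n$ has $\pi$-OBDD size at least $e^{n^\delta}$. So each such approximation has median at least $n^\delta$. Applying Theorem 2 for every constant $\delta<\varepsilon$, we obtain the following.

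**Corollary 3.** *Let $0<\varepsilon<1/6$ and $b>0$ be constants, and let $g_n$ be a $(\frac12+2\varepsilon)$-approximation of $\mathrm{DSA}_n$. The fraction of orderings for which $g_n$ has OBDD size at most $n^b$ is at most $n^{-(\varepsilon^2/2-o(1))\log n}$.*

It is essential here that $g_n$ is chosen before the ordering. As remarked in [6], all address variables fall into a prefix of linear length with inverse polynomial probability. If this prefix has length $\lfloor2\varepsilon n\rfloor$, then replacing its data variables by 0 gives a $(1-\varepsilon)$-approximation of linear size. So a polynomial fraction of exceptional orderings really occurs in [6], but only because the approximation may change with the ordering. Serving a polynomial fraction of the orderings in polynomial size takes $n^{\Omega(\log n)}$ different approximations.

In genetic programming, an OBDD has to match only a set of training examples, and these may come from any distribution. One might expect Corollary 1 to carry over, so that a few restarts with new random orderings would never change much. This is not the case.

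**Theorem 4.** *For every large enough even $n$, there are a function $f$ of $2n$ variables, a distribution $\mathcal D$ on its inputs, and two sets of orderings, called easy and hard, with the following properties.*

i) *Each of the two sets contains a fraction $1/2-o(1)$ of all orderings.*

ii) *For every easy $\pi$, some $\pi$-OBDD of size $O(n^{4/3})$ agrees with $f$ on the support of $\mathcal D$.*

iii) *For every hard $\pi$, each $\pi$-OBDD of size $s$ agrees with $f$ with probability at most $\frac12+(n^{-1/3}\ln s)^{1/2}$ under $\mathcal D$.*

*Proof.* Let $h=n/2$, and let $N$ be the power of two with $n^{1/3}/2<N\le n^{1/3}$. We will choose vectors $v_1,\dots,v_n$ that span $\mathbb F_2^h$. To sample from $\mathcal D$, draw $\xi,\eta\in\mathbb F_2^h$ uniformly and independently, and set $x_i=\langle v_i,\xi\rangle$ and $y_i=\langle v_i,\eta\rangle$ for $i\in[n]$. The first $\log N$ coordinates of $\xi$ describe an address $a\in[N]$. Put $f(x,y)=\eta_a$, and put $f=0$ outside the support of $\mathcal D$.

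Given an ordering, Alice gets the first $n$ variables and Bob the others. Let $S$ be the index set of Alice's $x$-variables and $T$ the index set of Bob's $y$-variables. Then $|S|=|T|=h+Y$ for some integer $Y$.

- The ordering is *easy* if, for both $U=S$ and $U=T$, the vectors $v_i$, $i\in U$, span $\mathbb F_2^h$.
- The ordering is *hard* if, for both $U=S$ and $U=T$, these vectors together with the first $N$ unit vectors are linearly independent.

For a random ordering, $Y$ is a centred hypergeometric variable. It is symmetric and takes each value with probability $O(n^{-1/2})$. So the events $Y\ge2N$ and $Y\le-2N$ each have probability $1/2-O(n^{-1/6})$.

Now draw the $v_i$ uniformly and independently. A fixed ordering with $Y\ge2N$ fails to be easy with probability at most $2\cdot2^h\cdot2^{-h-2N}$. A fixed ordering with $Y\le-2N$ fails to be hard with probability at most $2\sum_{0\le i<h-2N}2^{N+i-h}\le2^{1-N}$. By averaging, we can fix the $v_i$ so that i) holds. They span $\mathbb F_2^h$, since an easy ordering exists.

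For an easy ordering, the address bits are parities of Alice's $x$-variables, and they can be computed in width $N$. Afterwards, $\eta_a$ is a parity of Bob's $y$-variables, and it can be computed in total width $2N$. This proves ii).

For a hard ordering, condition on $(x_i)_{i\in S}$ and $(y_i)_{i\in T}$. Then $\xi$ and $\eta$ are still independent, and both $a$ and $(\eta_1,\dots,\eta_N)$ are still uniform. The node $z$ reached after Alice's variables is a function of $\eta$, and the output is a function of $z$ and $\xi$. We finish with the usual argument for the index function, cf. [6], [7]. The mutual informations satisfy $\sum_{i\le N}I(\eta_i;z)\le\ln s$. By Pinsker's inequality, for each fixed $\xi$ the output is correct with probability at most $\frac12+(I(\eta_a;z)/2)^{1/2}$. Averaging over $\xi$ and using concavity, we obtain the bound $\frac12+(\ln s/(2N))^{1/2}$. This proves iii). □

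The counting argument behind Occam's razor [1], which is used in the same way in [6], transfers this result to training sets.

**Corollary 4.** *Let $n^2\le r\le2^{n^{1/4}}$, and draw $r$ independent examples of this function $f$ from $\mathcal D$. With probability $1-o(1)$, the smallest $\pi$-OBDD matching the examples has size $O(n^{4/3})$ for every easy $\pi$, and size greater than $r/(8\log r)$ for every hard $\pi$.*

*Proof.* Only the lower bound needs a proof. Let $s=\lfloor r/(8\log r)\rfloor$. Over all orderings, there are at most $s(2ns^2+2)^s\le r^{4s}\le2^{r/2}$ OBDDs of size at most $s$. For large $n$, Theorem 4 iii) shows that each of them that respects a hard ordering matches all examples with probability at most $(2/3)^r$. Finally, $2^{r/2}(2/3)^r=o(1)$. □

Thus, for a completely specified function, a constant number of restarts with random orderings typically changes the OBDD size only polynomially. For a set of training examples, a second random ordering can, with constant probability, replace an exponentially large OBDD by one of polynomial size.
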